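# The Price of the Gauss–Markov Oracle in Wavelet Deconvolution with Finite Filters

Claude

*Autonomous unpublished manuscript*

Huang and Lu proposed the best linear unbiased predictor as an oracle for building adaptive estimators in wavelet deconvolution. We ask how closely any estimator can follow this oracle when each of $n$ Daubechies wavelet coefficients has its own unknown variance. The signal is blurred by a fixed finite filter with nonzero sum and is observed in Gaussian white noise of known level. The oracle can be matched within a power of $\log n$ if and only if the transfer function has no zero on the unit circle. Otherwise, let $q$ be the highest order of such a zero. Up to logarithmic factors, the least worst-case risk ratio is $n^{2q-1}$ when only two moments of the random effects are specified. For independent normal effects it is at least $n^{1/4}$ when $q=1$ and at least $n^{(2q-1)/(2q+1)}$ when $q\ge2$. These exponents are attained when the filter has the same zeros on the circle as a $q$-fold moving average of dyadic length and the wavelet has at least $q$ vanishing moments. No coefficientwise rule attains them.

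AMS subject classifications: 62G05, 62C20.

Key words and phrases: best linear unbiased prediction (BLUP); oracle inequality; deconvolution; wavelet shrinkage; heteroscedasticity; lower bound.

## 1. INTRODUCTION

Suppose that a signal $f=(f_0,\dots,f_{n-1})$, with $n=2^J$, is extended by zero and observed as

$$Y=k*f+\sigma\varepsilon\in\mathbb R^{n+d}.\tag{1.1}$$

The errors are independent standard normal variables. Their scale $\sigma$ is known, and we take $\sigma=1$. The filter is identified with a real polynomial $k(z)$ of degree $d$. It does not depend on $n$, and $k(1)\neq0$. The signal has the expansion

$$f=\sum_{j=1}^n\gamma_j\psi_j,\qquad E\gamma=0,\qquad \operatorname{Cov}(\gamma)=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\tag{1.2}$$

where $\gamma$ is independent of $\varepsilon$ and $\{\psi_j\}$ is the periodized discrete Daubechies basis with $N$ vanishing moments. The case $N=1$ is the Haar basis.

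When $\Lambda$ is known, the extended Gauss–Markov theorem of Huang and Lu (2001) gives the best linear unbiased predictor (BLUP) of $f$. Write $V(\Lambda)$ for its total mean square error. Huang and Lu regard the BLUP as an oracle, to be imitated by estimating the variances. Their variances are indexed by resolution level, but their nonlinear rule for direct regression, BLUPWAVE, estimates one variance from each empirical coefficient. We therefore let the oracle know one variance for each coefficient. Their Example 3 suggests the same program for deconvolution by any injective kernel and leaves it there. Model (1.1) is a discrete version of that example, and it is always injective.

The reach of this program is measured by the *price*

$$\Pi_n=\inf_{\hat f}\ \sup_{\Lambda}\ \frac{E\|\hat f-f\|^2}{1+V(\Lambda)},\qquad \gamma\sim N(0,\Lambda),\tag{1.3}$$

where the infimum is over all measurable predictors. The Gauss–Markov theorem does not need normal effects, so we also consider the price $\Pi_n^*$ in which the supremum is over all laws satisfying (1.2).

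Let $q$ be the highest order of a zero of $k$ on the unit circle, with $q=0$ if there is none. If $q=0$, both prices are $O(\log n)$. For $q\ge1$, put

$$\theta=\min\Big\{\frac14,\ \frac1{2q+1}\Big\}.\tag{1.4}$$

We prove that, up to powers of $\log n$,

$$\Pi_n^*\asymp n^{2q-1},\qquad \Pi_n\gtrsim n^{(2q-1)\theta}.$$

We also prove that the second bound is sharp if $N\ge q$ and $k$ has the same zeros on the circle, with multiplicity, as $(1+z+\dots+z^{a-1})^q$ for some power of two $a\ge2$. This covers every filter whose only zero on the circle is $-1$. The exponents for $q=1,2,3,\dots$ are then $1/4,\ 3/5,\ 5/7,\dots$, while those of coefficientwise shrinkage are $1,3,5,\dots$.

The logarithmic bound for $q=0$ follows from Donoho and Johnstone (1994). Related bounds hold when wavelets nearly diagonalize the operator or the noise (Donoho, 1995; Johnstone and Silverman, 1997). Oracle inequalities are also known in the singular basis (Cavalier *et al.*, 2002) and under restricted isometry (Candès and Tao, 2007). For filters that vanish at the highest frequency, Kalifa and Mallat (2003) showed that wavelet thresholding is inefficient, and they changed the basis to obtain minimax results for signals of bounded variation. Johnstone *et al.* (2004) obtained rates for boxcar blur. These results do not determine (1.3) when $q\ge1$.

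The closest methods come from estimating a common mean from observations with unknown, unequal variances. There, medians and modal intervals are combined to give upper bounds (Chierichetti *et al.*, 2014; Devroye *et al.*, 2023), and randomly assigned variances give lower bounds (Liang and Yuan, 2020). Compton and Valiant (2024) obtained nearly optimal rates when a given number of the variances are bounded. We borrow both ideas. In our problem the common mean is replaced by a random path, which fluctuates at every scale. The competition between scales produces the two regimes in (1.4).

Section 2 treats $\Pi_n^*$ and coefficientwise rules. The lower bound for normal effects is proved in Section 3, and the matching predictor is constructed in Section 4. Section 5 contains examples and remaining questions.

## 2. THE ORACLE AND COEFFICIENTWISE SHRINKAGE

2.1. *Preliminaries.* Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $N$. We write $H=q-\frac12$.

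- The coordinate vectors are $e_j$, and $P_{\mathscr S}$ is the coordinate projection onto an index set $\mathscr S$. Circular convolution is denoted by $\circledast$. For a fixed filter $p$, folding the full convolution gives $\|p\circledast f\|^2\le2\|p*f\|^2$.

- Write (1.1) as $Y=A\gamma+\varepsilon$, and put $G=A^TA$ and $\Sigma=G^{-1}$. The empirical coefficients are
$$X=G^{-1}A^TY=\gamma+\xi,\qquad \xi\sim N(0,\Sigma).$$
The residual $Y-AX$ is independent of $(\gamma,\xi)$. By Jensen's inequality, it suffices to consider predictors based on $X$. The loss is $\|\hat\gamma-\gamma\|^2$.

- The BLUP has error covariance $(G+\Lambda^{-1})^{-1}$. Thus $V(\Lambda)=\sum_jV_j$, where
$$V_j=\sup_{u\ne0}\frac{u_j^2}{u^TGu+\sum_iu_i^2/\lambda_i}.\tag{2.1}$$
If $\lambda_i=0$, the term $u_i^2/\lambda_i$ is $0$ for $u_i=0$ and $\infty$ otherwise. Since $G\preceq CI$,
$$c\min(1,\lambda_j)\le V_j\le\Sigma_{jj}.\tag{2.2}$$

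- Let $h$ and $g$ be the low-pass and high-pass wavelet filters. On the unit circle, $|g(z)|=|h(-z)|\le\sqrt2$ and
$$|h(e^{i\omega})|^2=2\cos^{2N}(\omega/2)\sum_{l<N}\binom{N-1+l}{l}\sin^{2l}(\omega/2)$$
(Daubechies, 1992, Chapter 6). Put
$$h_s(z)=\prod_{l=0}^{s-1}h(z^{2^l}),\qquad w_s(z)=g(z^{2^{s-1}})h_{s-1}(z).$$
The wavelets of *depth* $s$ are the periodized translates of $w_s$ by multiples of $2^s$. The periodized translates of $h_s$ by multiples of $2^s$ form an orthonormal basis for the orthogonal complement of depths $1,\dots,s$.

The sum in the formula for $|h|^2$ is at most $\binom{2N-1}{N}\le4^{N-1}$. The product formula for cosines therefore gives

$$|h_s(e^{i\omega})|\le2^{-s/2}|\sin(\omega/2)|^{-N}.\tag{2.3}$$

In particular, the Fourier transforms $\hat\psi_j(\omega)=\sum_t\psi_j(t)e^{it\omega}$ are uniformly bounded at the Fourier frequencies outside any fixed neighborhood of zero.

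We also need test vectors. Fix a smooth function $0\le\beta\le1$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Let $\zeta$ be a zero of $k$ of order $q\ge1$ on the circle. For $1\le\ell\le\min(t_0,n-1-t_0)$, the complex vector

$$f_t=\zeta^{-t}\beta\big((t-t_0)/\ell\big)\qquad\text{satisfies}\qquad \|k*f\|^2\le C\ell^{-2H}.\tag{2.4}$$

Indeed, the factor $(1-z/\zeta)^q$ of $k$ takes $q$ differences of the envelope. The result has $O(\ell)$ nonzero entries, each of size $O(\ell^{-q})$.

LEMMA 2.1. *Let $q\ge1$.*

(a) *For $1\le\ell\le\infty$ and every $j$, $[(G+\ell^{-2q}I)^{-1}]_{jj}\le C\min(n,\ell)^{2H}$. In particular, $\Sigma_{jj}\le Cn^{2H}$.*

(b) *The largest eigenvalue of $\Sigma$ is at least $cn^{2q}$.*

(c) *There is an integer $S$, independent of $n$, such that the set $\mathscr F$ of indices of depth at most $S$ satisfies $G+tP_{\mathscr F}\succeq c(G+tI)$ for $0\le t\le1$.*

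*Proof.* For each zero $\zeta$ on the circle, of order $q_\zeta$, put $k_\zeta=k/(1-z/\zeta)^{q_\zeta}$. Division by $1-z/\zeta$ is a partial summation with weights of modulus one. Hence $\|k_\zeta*f\|\le Cn^{q_\zeta}\|k*f\|$. After folding, we see that $\|k*f\|^2$ dominates a constant multiple of the circulant quadratic form with symbol

$$\kappa_n(\omega)=|k(e^{i\omega})|^2+\sum_\zeta n^{-2q_\zeta}|k_\zeta(e^{i\omega})|^2.$$

This symbol is bounded below away from the zeros. Near $\zeta$ it is at least $c(|e^{i\omega}-\zeta|+1/n)^{2q_\zeta}$. For $t\ge0$,

$$[(G+tI)^{-1}]_{jj}\le\frac Cn\sum_\omega\frac{|\hat\psi_j(\omega)|^2}{\kappa_n(\omega)+t},\tag{2.5}$$

where the sum is over the $n$ Fourier frequencies. A small neighborhood of $\omega=0$ contributes $O(1)$, by Parseval's identity and $k(1)\ne0$. By (2.3), when $t=\ell^{-2q}$ the other frequencies contribute at most

$$\frac Cn\sum_{l\ge1}(l/n+1/\ell)^{-2q}\le C\min(n,\ell)^{2q-1}.$$

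This proves (a). Part (b) follows from (2.4) with $t_0=n/2$ and $\ell=n/4$.

For (c), choose $\omega_0>0$ such that $|k(e^{i\omega})|\ge c$ for $|\omega|\le\omega_0$. Let $f'$ be in the span of the translates of $h_S$. By (2.3), the frequencies $|\omega|>\omega_0$ carry at most a fraction $C2^{-S}$ of $\|f'\|^2$. For a large fixed $S$ it follows that $\|k*f'\|\ge c\|f'\|$.

Now decompose any $f$ as $f'+f''$, where $f''$ has depths at most $S$. Then $\|f\|\le C(\|k*f\|+\|f''\|)$. Thus $I\preceq C(G+P_{\mathscr F})$, which implies (c). Q.E.D.

The next lemma will show that a few randomly placed small variances are very useful to the oracle.

LEMMA 2.2. *Let $q\ge1$ and $0<\eta<1$. There is a constant $C_\eta$ with the following property. Let $\delta_j$, for $j$ in any set of indices, be independent Bernoulli variables with mean $\rho$. If $\ell\ge C_\eta\rho^{-1}\log n$ and $t=\ell^{-2q}$, then with probability at least $1-n^{-4q}$,*

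$$-\eta(G+tI)\preceq\frac t\rho\sum_j(\delta_j-\rho)e_je_j^T\preceq\eta(G+tI).$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Z_j$ are independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le B$ and $\|\sum EZ_j^2\|\le B$, it gives

$$P\Big(\Big\|\sum Z_j\Big\|>\eta\Big)\le2n\exp\{-\eta^2/(3B)\}.$$

Put $M=(G+tI)^{-1/2}$ and $Z_j=(t/\rho)(\delta_j-\rho)Me_je_j^TM$. By Lemma 2.1(a), $(t/\rho)\|Me_j\|^2\le B:=C/(\rho\ell)$. Hence $\|Z_j\|\le B$ and $\sum EZ_j^2\preceq BtM^2\preceq BI$. The assertion follows for large $C_\eta$. Q.E.D.

2.2. *The price under two moments.* Call a predictor *coefficientwise* if each $\hat\gamma_j$ is a function of $X_j$ alone. BLUPWAVE with nonrandom thresholds is an example.

THEOREM 2.3. *In the model* (1.1)–(1.2), *if $q=0$, then $\Pi_n\le\Pi_n^*\le C\log n$. If $q\ge1$, then*

$$c(n/\log n)^{2q-1}\le\Pi_n^*\le Cn^{2q-1}\log n.\tag{2.6}$$

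*The lower bound in* (2.6) *holds even if the effects are required to be independent. It also holds for normal effects if the predictor is required to be coefficientwise.*

*Proof.* Soft threshold $X_j$ at $(2\Sigma_{jj}\log n)^{1/2}$. By the univariate inequality of Donoho and Johnstone (1994), the risk given $\gamma_j$ is at most

$$(2\log n+1)\{\Sigma_{jj}/n+\min(\gamma_j^2,\Sigma_{jj})\}.\tag{2.7}$$

If $q=0$, then $\Sigma\preceq CI$. Both upper bounds now follow from (2.2) and Lemma 2.1(a).

For the lower bounds, apply Lemma 2.2 to all indices with $\rho=\eta=\frac12$ and $\ell=C\log n$. It gives a set $\mathscr S$ such that both $G+2tP_{\mathscr S}$ and $G+2tP_{\mathscr S^c}$ dominate $\frac12(G+tI)$. By (2.1) and Lemma 2.1(a),

$$V(\Lambda)\le Cn(\log n)^{2q-1}\quad\text{if $\Lambda$ vanishes on $\mathscr S$ or on $\mathscr S^c$.}\tag{2.8}$$

Choose $u$ with $u^TGu=1$ and $\|u\|^2\ge cn^{2q}$. Put $\gamma^+=P_{\mathscr S}u$ and $\gamma^-=-P_{\mathscr S^c}u$. Their difference is $u$, so $N(\gamma^+,\Sigma)$ and $N(\gamma^-,\Sigma)$ are at total variation distance less than $\frac12$. Every predictor therefore has risk at least $cn^{2q}$ at one of the two points.

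Multiply the coordinates of that point by independent variables, each equal to $1$ with probability $1-1/(2n)$ and to $1-2n$ otherwise. The resulting effects are independent and centered, and (2.8) applies to them. They coincide with the chosen point with probability at least $\frac12$. This proves (2.6).

Finally, one of $\mathscr S$ and $\mathscr S^c$ carries at least half of $\operatorname{tr}\Sigma$. Take normal effects with $\lambda_j=\Sigma_{jj}$ on that set and $\lambda_j=0$ elsewhere. On that set $\operatorname{Var}(\gamma_j\mid X_j)=\Sigma_{jj}/2$. Every coefficientwise rule thus has risk at least $\operatorname{tr}\Sigma/4\ge cn^{2q}$, and (2.8) applies again. Q.E.D.

## 3. THE LOWER BOUND FOR NORMAL EFFECTS

The proof of (2.6) used very skew effects. For normal effects we hide a few small variances among many large ones. Because $\xi$ itself fluctuates, the observations with small variances cannot be picked out.

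Let $q\ge1$ and take $S$ from Lemma 2.1(c). Call a depth $s\le S$ *exposed* if $w_s(\zeta)\ne0$ for some zero $\zeta$ of $k$ of order $q$ on the circle. Let $\mathscr E$ be the set of indices of exposed depth, and let $\mathscr U=\mathscr F\setminus\mathscr E$. For $j\in\mathscr F$, let $t_j\in\{0,\dots,n-1\}$ be the translation of $\psi_j$. The support of $\psi_j$ lies within a fixed cyclic distance $C_0\ge1$ of $t_j$.

LEMMA 3.1. (a) *If $j\in\mathscr U$, then $\Sigma_{jj}\le C\max(1,n^{2q-3})$.*

(b) *If $j\in\mathscr E$ and $4C_0\le\ell\le\min(t_j,n-1-t_j)$, then*

$$\operatorname{Var}\big(\xi_j\mid\xi_i:\ i\in\mathscr E,\ |t_i-t_j|\ge\ell\big)\ge c\ell^{2H}.$$

*Proof.* For an unexposed depth, $w_s$ vanishes at every zero of order $q$. Near each zero $\zeta$ of $k$ on the circle, whatever its order, we then have

$$|w_s(e^{i\omega})|^2/\kappa_n(\omega)\le C(|e^{i\omega}-\zeta|+1/n)^{-(2q-2)}.$$

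Part (a) follows from (2.5) with $t=0$.

For (b), take the vector (2.4) with $t_0=t_j$ and with a zero $\zeta$ that exposes the depth $s$ of $j$. Let $u$ be its vector of wavelet coefficients. Then $|u_j|=|w_s(\zeta)|\ge c$, while $u_i=0$ for all the conditioning indices. For any real numbers $a_i$ indexed by them, the Cauchy–Schwarz inequality gives

$$|u_j|^2\le\operatorname{Var}\Big(\xi_j-\sum a_i\xi_i\Big)\,u^*Gu\le C\ell^{-2H}\operatorname{Var}\Big(\xi_j-\sum a_i\xi_i\Big).$$

Minimizing over the $a_i$ proves the assertion. Q.E.D.

Part (b) is a form of local nondeterminism (Berman, 1973). We combine it with the second moment method for mixtures (see Ingster and Suslina, 2003) and the geometric series argument of Khas'minskii (1959).

THEOREM 3.2. *In the model* (1.1)–(1.2), *for every filter with $q\ge1$ and every $N\ge1$,*

$$\Pi_n\ge c\,n^{(2q-1)\theta}(\log n)^{-(2q-1)}.$$

*Proof.* Put

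$$\tau=C_1n^q,\qquad r=C_2n^{1-\theta},\qquad \ell_*=C_3r\log n,\qquad \rho=1/r,\qquad v=r^{2H}.$$

The large constants $C_1,C_2,C_3$ are chosen in this order. Let $\tau_j^2=\ell_*^{2q}$ for $j\in\mathscr U$ and $\tau_j^2=\tau^2$ otherwise. Mark each index of $\mathscr E$ independently with probability $\rho$, and let $\delta_j$ be the indicator of a mark. Set $\lambda_j=v$ at marked indices and $\lambda_j=\tau_j^2$ at all others. This defines a prior on $\Lambda$.

*Step 1: the risk of the oracle.* Let $t=\ell_*^{-2q}$. Since $1/v\ge t/\rho$,

$$\Lambda^{-1}\succeq tP_{\mathscr F}+\frac t\rho\sum_{j\in\mathscr E}(\delta_j-\rho)e_je_j^T.$$

By Lemma 2.1(c) and Lemma 2.2 with a small $\eta$, we have $G+\Lambda^{-1}\succeq c(G+tI)$ with probability at least $1-n^{-4q}$. On that event,

$$\max_jV_j\le C(n^{1-\theta}\log n)^{2H}.\tag{3.1}$$

Also $V(\Lambda)\le\operatorname{tr}\Sigma\le Cn^{2q}$ always. Hence

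$$E\{1+V(\Lambda)\}\le Cn(n^{1-\theta}\log n)^{2q-1}.\tag{3.2}$$

*Step 2: two events to be distinguished.* By Lemmas 2.1(a) and 3.1(a),

$$E\sum_j\xi_j^2/\tau_j^2\le C/C_1^2+Cn\max(1,n^{2q-3})\,r^{-2q}=C/C_1^2+o(1).$$

Let $\nu\ge cn^{2q}$ be the largest eigenvalue of $\Sigma$, and let $u$ be a corresponding unit eigenvector. For large $C_1$, each of the events

$$\Omega_\pm=\Big\{\pm u^T\xi\ge\tfrac12\sqrt\nu,\quad\sum_j\xi_j^2/\tau_j^2\le0.01\Big\}$$

has probability at least $\frac14$. Let $\mathbb P_\pm$ be the law of $X$ given $\Omega_\pm$, averaged over the prior. We show that both laws are close to $\mathbb P_0=\bigotimes_jN(0,\tau_j^2)$.

Write $\varphi_w$ for the $N(0,w)$ density. Given $\xi$, the $X_j$ are independent. If $j\in\mathscr E$ and $\xi_j=y$, then $X_j$ has density

$$p_y(x)=(1-\rho)\varphi_{\tau^2}(x-y)+\rho\varphi_v(x-y).$$

We have $v\le\tau^2$. For $|y|,|y'|\le\tau$, Gaussian integration gives

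$$\int\frac{\varphi_{\tau^2}(x-y)\varphi_w(x-y')}{\varphi_{\tau^2}(x)}dx=\exp\Big\{\frac{yy'}{\tau^2}-\frac{y^2(\tau^2-w)}{2\tau^4}\Big\}\le e^{yy'/\tau^2}\quad(w\le\tau^2),$$

$$\int\frac{\varphi_v(x-y)\varphi_v(x-y')}{\varphi_{\tau^2}(x)}dx=\sqrt{2\pi}\,\tau\varphi_{2v}(y-y')\,Ee^{Z^2/(2\tau^2)}\le C\tau\varphi_{2v}(y-y'),$$

where $Z\sim N((y+y')/2,v/2)$. Therefore

$$\int\frac{p_yp_{y'}}{\varphi_{\tau^2}}\le e^{yy'/\tau^2}\{1+C\rho^2\tau\varphi_{2v}(y-y')\}.$$

For $j\notin\mathscr E$, the corresponding integral equals $e^{yy'/\tau_j^2}$.

Let $\xi'$ be an independent copy of $\xi$, and put

$$F=\prod_{j\in\mathscr E}\{1+C\rho^2\tau\varphi_{2v}(\xi_j-\xi_j')\}\ge1.$$

When both copies lie in $\Omega_\pm$, we have $\sum\xi_j\xi_j'/\tau_j^2\le0.01$. Since this happens with probability at least $1/16$,

$$1+\chi^2(\mathbb P_\pm,\mathbb P_0)\le e^{0.01}\{1+16E(F-1)\}.\tag{3.3}$$

*Step 3: the overlap of two noise paths.* Order $\mathscr E$ by position, breaking ties arbitrarily, and expand $F$ as a sum over subsets $j_1<\dots<j_m$. Put $t_{j_0}=0$ and

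$$\ell_i=\min(t_{j_i}-t_{j_{i-1}},\ n-1-t_{j_i}).$$

Every normal variable $Z$ satisfies $E\varphi_{2v}(Z)\le\{2\pi(2v+\operatorname{Var}Z)\}^{-1/2}$. By Lemma 3.1(b), the conditional expectation of $\varphi_{2v}(\xi_{j_i}-\xi'_{j_i})$, given the differences at $j_1,\dots,j_{i-1}$, is thus at most $C(r+\ell_i)^{-H}$. When $\ell_i<4C_0$, the term $2v$ alone gives this bound.

At most $S$ indices share a position. Conditioning successively, and then summing over $j_m,\dots,j_1$, we obtain

$$EF\le\sum_{m\ge0}\epsilon^m,\qquad \epsilon=C\rho^2\tau\sum_{\ell=0}^n(r+\ell)^{-H}.\tag{3.4}$$

If $q=1$, the last sum is $O(n^{1/2})$, and

$$\epsilon\le CC_1n^{3/2}r^{-2}=CC_1C_2^{-2}.$$

If $q\ge2$, the sum is $O(r^{1-H})$, and

$$\epsilon\le CC_1n^qr^{-q-1/2}=CC_1C_2^{-q-1/2}.$$

In either case a large $C_2$ makes $E(F-1)\le0.01$. By (3.3), $\chi^2(\mathbb P_\pm,\mathbb P_0)\le\frac14$. Hence $\mathbb P_+$ and $\mathbb P_-$ are at total variation distance at most $\frac12$.

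*Step 4: conclusion.* Given any predictor, put $\hat\xi=X-\hat\gamma$, so that $\hat\gamma-\gamma=\xi-\hat\xi$. Its risk averaged over the prior satisfies

$$E\|\hat\gamma-\gamma\|^2\ge\frac\nu4\cdot\frac14\big\{\mathbb P_+(u^T\hat\xi\le0)+\mathbb P_-(u^T\hat\xi>0)\big\}\ge\frac\nu{32}\ge cn^{2q}.\tag{3.5}$$

Comparison with (3.2) proves the theorem. Q.E.D.

Together, Theorems 2.3 and 3.2 give the following characterization.

COROLLARY 3.3. *In the model* (1.1)–(1.2), *each of $\Pi_n$ and $\Pi_n^*$ is bounded by a power of $\log n$ if and only if $k$ has no zero on the unit circle.*

## 4. A PREDICTOR THAT ATTAINS THE LOWER BOUND

In this section the effects are normal, $q\ge1$, and the following condition is in force.

*Spline condition.* The wavelet has $N\ge q$ vanishing moments. For some $a=2^{s_0}\ge2$, the zeros of $k$ on the unit circle are, with multiplicity, those of $p(z)=(1+z+\dots+z^{a-1})^q$.

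4.1. *Reduction to chains.* Put $m=n/a$. The wavelets of depth at most $s_0$ fall into $a-1$ *chains*, each consisting of the $m$ translates of one wavelet by multiples of $a$. Let $\gamma^{(1)},\dots,\gamma^{(a-1)}\in\mathbb R^m$ be their coefficients, in order of position. Let $\gamma^{(0)}$ contain the remaining coefficients. Write $(Dx)_j=x_j-x_{j-1}$ for the differences of a sequence extended by zero.

LEMMA 4.1. *Under the spline condition,*

$$\gamma^TG\gamma\asymp\|\gamma^{(0)}\|^2+\sum_{i=1}^{a-1}\|D^q\gamma^{(i)}\|^2.$$

*Proof.* Parseval's identity gives $\|k*f\|\asymp\|p*f\|$. Let $\alpha$ be the coefficients of $f$ on the translates of $h_{s_0}$, so that $\|\alpha\|=\|\gamma^{(0)}\|$. Let $D_\circ$ denote cyclic differencing. We first show that

$$\|p\circledast f\|^2\asymp\|\alpha\|^2+\sum_i\|D_\circ^q\gamma^{(i)}\|^2.\tag{4.1}$$

Since $N\ge q$, the polynomial $p=\prod_{l<s_0}(1+z^{2^l})^q$ divides $h_{s_0}$. Hence $\|\alpha\|\le C\|p\circledast f\|$. A cyclic shift of $f$ by $a$ shifts each chain by one, and $(1-z^a)^q=(1-z)^qp$. Thus

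$$\sum_i\|D_\circ^q\gamma^{(i)}\|^2\le\|(1-z^a)^q\circledast f\|^2\le C\|p\circledast f\|^2.$$

Conversely, the part of $f$ represented by $\alpha$ contributes at most $C\|\alpha\|$ to $\|p\circledast f\|$. Up to a shift, chain $i$ contributes $w_s(z)\gamma^{(i)}(z^a)$ to $f$. The polynomial $(1-z)^q$ divides $w_s$, so $(1-z^a)^q$ divides $pw_s$. This chain therefore contributes at most $C\|D_\circ^q\gamma^{(i)}\|$ to $\|p\circledast f\|$, and (4.1) follows.

It remains to treat the ends. Let $\|x\|_{[M]}^2$ be the sum of squares of the first and last $M$ entries of $x$. For a fixed polynomial $\pi$ with $\pi(0)\ne0$, and any fixed $M\ge\deg\pi$,

$$\|\pi*x\|^2\asymp\|\pi\circledast x\|^2+\|x\|_{[M]}^2.\tag{4.2}$$

The left side is bounded by the right because the two convolutions differ only at the ends. For the reverse bound, fold the convolution, and recover the end entries of $x$ from $\pi*x$ by solving two triangular systems of fixed size.

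The wavelets of depth at most $s_0$ have bounded support. So the end entries of the chains are controlled by boundedly many end entries of $f$. Likewise, the end entries of $f$ are controlled by $\alpha$ and boundedly many end entries of the chains. Applying (4.2) with $\pi=p$ and with $\pi=(1-z)^q$ turns (4.1) into the assertion. Q.E.D.

By Lemma 4.1, $\Sigma_{jj}\le C$ on the coordinates of $\gamma^{(0)}$. We soft threshold those coordinates as in (2.7), with total risk at most $C(\log n)\{1+V(\Lambda)\}$.

The chains are treated separately. Fix one, and index it by $j=1,\dots,m$. We use only two consequences of Lemma 4.1:

$$\operatorname{Cov}(D^q\xi)\preceq CI,\qquad u^TGu\le C\|D^qu\|^2\quad\text{for $u$ supported on the chain.}\tag{4.3}$$

4.2. *The predictor.* We construct a confidence set for the noise $\xi$, treating the effects $\gamma_j$ as errors with unknown variances. Put $b=C_4\sqrt{\log n}$, with $C_4$ large. In the rest of this section, all polynomials have degree less than $q$.

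- A vector $\xi'\in\mathbb R^m$ is *regular* if $\max_j|\xi_j'|\le bm^H$ and, on every dyadic interval $I\subset\{1,\dots,m\}$, it is uniformly within $b|I|^H$ of a polynomial.

- For each dyadic $I$, let $\mathscr P_I$ be a $1$-net, in the maximum norm on $I$, of the polynomials bounded by $n^{2q}$ on $I$. It can be chosen with at most $(1+2n^{2q})^q$ members.

- For each $I$ and $Q\in\mathscr P_I$, form two *sign counts* and one *tube count*:
$$\#\{j\in I:X_j\ge Q(j)\},\qquad\#\{j\in I:X_j\le Q(j)\},$$
$$\#\{j\in I:|X_j-Q(j)|\le4b|I|^H\}.$$
For any such count $T$, let $\mu_T(\xi',\lambda')$ be its expectation when the $X_j$ are independent $N(\xi_j',\lambda_j')$ variables.

Let $\mathscr C$ be the set of regular $\xi'$ for which some $\lambda'\in[0,\infty)^m$ satisfies

$$\big|\sqrt T-\sqrt{\mu_T(\xi',\lambda')}\big|\le b\qquad\text{for all counts }T.\tag{4.4}$$

Define $\hat\gamma_j$ as the point nearest zero in the closed convex hull of $\{X_j-\xi_j':\xi'\in\mathscr C\}$. If $\mathscr C$ is empty, put $\hat\gamma_j=X_j$. The predictor is measurable because $\mathscr C$ depends only on finitely many integer counts.

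Let $\Omega$ be the event that $\xi$ is regular and the true pair $(\xi,\lambda)$ satisfies (4.4). For large $C_4$, uniformly in $\Lambda$,

$$P(\Omega^c)\le n^{-8q}.\tag{4.5}$$

To see this, let $Q$ interpolate $\xi$ at the $q$ integers preceding $I$. For $j\in I$,

$$\xi_j-Q(j)=\sum_{i\in I,\ i\le j}\binom{j-i+q-1}{q-1}(D^q\xi)_i.$$

By (4.3), this is a centered normal variable with variance at most $C|I|^{2H}$. For $I=\{1,\dots,m\}$ we have $Q=0$. Next, given $\xi$, each count is a sum of independent Bernoulli variables, so Chernoff's bound gives $P(|\sqrt T-\sqrt{\mu_T}|>b\mid\xi)\le2e^{-b^2}$. There are polynomially many conditions, and (4.5) follows from a union bound.

On $\Omega$, put

$$\eta_j=\sup_{\xi'\in\mathscr C}|\xi_j'-\xi_j|\le2bm^H.$$

Since $\xi\in\mathscr C$, the definition of $\hat\gamma_j$ gives

$$|\hat\gamma_j-\gamma_j|\le\min(|\gamma_j|,\eta_j).\tag{4.6}$$

The key lemma says that the confidence set can be wide only where the oracle is also inaccurate. Let $L_0$ be the smallest power of two exceeding $C_5b^4$, with $C_5$ large.

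LEMMA 4.2. *On $\Omega$, let $B$ be a dyadic interval of length $L\ge L_0$ with $\max_{j\in B}\eta_j>46bL^H$. Then at least $cL$ indices $j\in B$ satisfy*

$$V_j\ge c\,(L^{1-\theta}/b^2)^{2H}.$$

*Proof.* Put $\Delta=bL^H$. Choose $\xi'\in\mathscr C$, with an associated $\lambda'$, such that $\max_B|\xi'-\xi|>46\Delta$. By (4.4), every count satisfies

$$\big|\sqrt{\mu_T(\xi,\lambda)}-\sqrt{\mu_T(\xi',\lambda')}\big|\le2b.\tag{4.7}$$

On $B$, the vector $\xi'-\xi$ is within $2\Delta$ of a polynomial $R$. Let $M\ge44\Delta$ be the maximum of $|R|$ on the real interval spanned by $B$. Equivalence of norms on polynomials gives $|R'|\le CM/L$ there. Hence $R$ has constant sign and $|R|\ge M/2$ on a dyadic interval $I\subset B$ of length $c_0L$, where $c_0$ depends only on $q$. By symmetry we may suppose that

$$\xi'-\xi\ge20\Delta\qquad\text{on }I.\tag{4.8}$$

*Step 1: sign counts.* Add $3\Delta$ to a polynomial approximating $\xi$ on $I$, and pass to the net. This gives $Q\in\mathscr P_I$ with $\xi+\Delta\le Q\le\xi'$ on $I$. Under $(\xi',\lambda')$, the expected number of $j\in I$ with $X_j\ge Q(j)$ is at least $|I|/2$. Under $(\xi,\lambda)$, it is at most

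$$\frac{|I|}2-\frac12\sum_{j\in I}P(|\gamma_j|<\Delta).$$

By (4.7), the two expectations differ by at most $4b\sqrt L$. Therefore

$$\sum_{j\in I}\min\big(1,\Delta/\sqrt{\lambda_j}\big)\le Cb\sqrt L.\tag{4.9}$$

*Step 2: tube counts.* Partition $I$ into dyadic intervals $I'$ of a length $\ell$ to be chosen, and put $x=2b\ell^H\le2\Delta$. On each $I'$, choose $Q_1,Q_2\in\mathscr P_{I'}$ within $x$ of $\xi$ and $\xi'$, respectively. Their tubes have half-width $2x$.

Under $(\xi',\lambda')$, the expected count in the first tube is at most that in the second, because its center is farther from $\xi'$ at every index. Let $\mu_1$ and $\mu_2$ be the expected counts under $(\xi,\lambda)$. Two applications of (4.7) give $\sqrt{\mu_1}\le\sqrt{\mu_2}+4b$, so

$$\mu_1-\mu_2\le8b\sqrt{\mu_2}+16b^2.\tag{4.10}$$

Write $\mu_i=\sum_{j\in I'}\pi_{ij}$. Each $\pi_{ij}$ is the probability that $\gamma_j$ lies in an interval of length $4x$. For $i=1$, the interval contains $[-x,x]$ and lies in $[-6\Delta,6\Delta]$. For $i=2$, it lies in $[14\Delta,\infty)$, by (4.8). Comparing normal densities, we have $\pi_{2j}\le\pi_{1j}$ for every $j$, and $\pi_{2j}\le\pi_{1j}/2$ when $\lambda_j\le\Delta^2$. Moreover,

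$$\pi_{1j}\ge c\min\big(1,x/\sqrt{\lambda_j}\big),\qquad \pi_{2j}\le C\frac x\Delta\min\big(1,\Delta/\sqrt{\lambda_j}\big).$$

By (4.9), the sum of $\mu_2$ over all $I'$ is at most $Cb(\ell/L)^H\sqrt L$. Summing (4.10) and using the Cauchy–Schwarz inequality gives

$$\sum_{j\in I:\ \lambda_j\le\Delta^2}\min\big(1,x/\sqrt{\lambda_j}\big)\le Cb^2\Big\{\Big(\frac L\ell\Big)^{(1-H)/2}L^{1/4}+\frac L\ell\Big\}.\tag{4.11}$$

If $q=1$, take $\ell=|I|$. If $q\ge2$, take the largest power of two not exceeding $c_0L^{1-\theta}$, and note that $\theta(1-H)/2+1/4=\theta$. In both cases the right side of (4.11) is at most $Cb^2L^\theta$.

*Step 3: the risk of the oracle.* Let $r$ be the largest power of two not exceeding $c_1L^{1-\theta}/b^2$, where $c_1\le c_0$ is small. For large $C_5$ we have $4\le r\le\ell$, and hence $r^H\le x$. Use (4.11) for $\lambda_j\le\Delta^2$ and (4.9) for $\lambda_j>\Delta^2$. This gives

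$$\begin{aligned}\sum_{j\in I}\min(1,r^{2H}/\lambda_j)&\le Cb^2L^\theta+C\frac{r^{2H}}{\Delta^2}\,b\sqrt L\\&\le Cb^2L^\theta+CL^{1/2-(2q-1)\theta}\le Cb^2L^\theta,\end{aligned}$$

because $2q\theta\ge\frac12$. For small $c_1$, the last bound is at most $|I|/(4r)$.

Consequently, on at least half of the dyadic subintervals of $I$ of length $r$, the sum is at most $\frac12$. On such a subinterval no term is truncated, so $\sum r^{2H}/\lambda_j\le\frac12$.

Let $u$ be $r^H$ times the bump $\beta$, rescaled to this subinterval. Then $\sum u_j^2/\lambda_j\le\frac12$ and $\|D^qu\|^2\le Cr^{2H+1-2q}=C$. By (2.1) and (4.3), $V_j\ge cr^{2H}$ throughout the middle half of the subinterval. These middle halves contain at least $|I|/4$ indices in all. Q.E.D.

THEOREM 4.3. *Assume the model* (1.1)–(1.2), *normal effects, and the spline condition. The predictor above does not depend on $\Lambda$, and for every $\Lambda$ it satisfies*

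$$E\|\hat f-f\|^2\le(\log n)^C\Big\{1+V(\Lambda)+\sum_{j=1}^n\min\big(V_j^{1/(1-\theta)},\,n^{2q-1}\big)\Big\}.\tag{4.12}$$

*Consequently,*

$$c\,n^{(2q-1)\theta}(\log n)^{-(2q-1)}\le\Pi_n\le n^{(2q-1)\theta}(\log n)^C.\tag{4.13}$$

*Proof.* It suffices to bound the risk on one chain. Put $\Phi(v)=\min(v^{1/(1-\theta)},n^{2H})$.

We always have $|\hat\gamma_j-\gamma_j|\le|\xi_j|+bm^H$. By (4.5), Lemma 2.1(a) and the Cauchy–Schwarz inequality, the event $\Omega^c$ contributes $O(1)$ to the risk.

On $\Omega$, consider first the indices with $\eta_j\le46bL_0^H$. By (4.6), their squared errors are at most $\min(\gamma_j^2,b^C)$. By (2.2), their expected total is at most $Cb^CV(\Lambda)$.

For each remaining index, let $L$ be the largest power of two with $\eta_j>46bL^H$. Then $L_0\le L<m$ and $\eta_j^2\le Cb^2L^{2H}$. Lemma 4.2 applies to the dyadic interval $B$ of length $L$ containing $j$, and it gives

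$$\sum_{i\in B}\Phi(V_i)\ge cb^{-C}L^{1+2H}.$$

The indices of $B$ associated with this $L$ therefore have total squared error at most $Cb^{C+2}\sum_{i\in B}\Phi(V_i)$. For each $L$ the intervals $B$ are disjoint, and there are $O(\log n)$ values of $L$. Summation proves (4.12).

Finally,

$$\Phi(v)\le\big(v^{1/(1-\theta)}\big)^{1-\theta}\big(n^{2H}\big)^\theta=v\,n^{(2q-1)\theta}.$$

This gives the upper bound in (4.13). The lower bound is Theorem 3.2. Q.E.D.

*Remark 1* (The optimal power). The power $1/(1-\theta)$ in (4.12) equals $4/3$ for $q=1$ and $1+1/(2q)$ for $q\ge2$. No predictor satisfies (4.12) with a smaller power. Indeed, under the prior of Theorem 3.2, the bound (3.1) would make the expected right side $o(n^{2q})$, contrary to (3.5).

*Remark 2* (The additive term). The lower bounds do not come from the behavior of the ratio near $\Lambda=0$. By (2.8) and (3.2), they remain true when $1+V(\Lambda)$ in (1.3) is replaced by $n+V(\Lambda)$.

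## 5. EXAMPLES AND DISCUSSION

In the examples, powers of $n$ are stated up to logarithmic factors.

EXAMPLE 1 (Moving averages). Take Haar wavelets and

$$Y_t=\tfrac12(f_t+f_{t-1})+\varepsilon_t.$$

Then $\Pi_n$ has order $n^{1/4}$ and $\Pi_n^*$ has order $n$. The same holds for averages of $4,8,\dots$ neighbors. For any other fixed length of at least three, $\Pi_n^*$ still has order $n$ and $\Pi_n$ has order at least $n^{1/4}$. In contrast, an average of two neighbors with fixed unequal positive weights has no zero on the circle, and both prices are $O(\log n)$.

EXAMPLE 2 (Binomial blur). For the filter $\frac14(1,2,1)$ and $N\ge2$, the price $\Pi_n$ has order $n^{3/5}$. The best coefficientwise rule pays $n^3$. For the binomial filter $2^{-q}(1+z)^q$ with $N\ge q$, the exponent of $\Pi_n$ stays below one for every $q$, whereas the coefficientwise exponent $2q-1$ is unbounded.

The sum in (3.4) explains why $q=1$ is exceptional. For $q=1$ it is dominated by long distances, and the predictor correspondingly uses tubes whose length is a fixed fraction of the window. For $q\ge2$ it is dominated by distances comparable to the spacing of the small variances, and the predictor uses many short, narrow tubes.

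Several questions remain. For normal effects, we have not shown that Theorem 3.2 is sharp outside the spline condition. We have not optimized the logarithmic factors or found an efficient algorithm for the predictor. Our lower bounds use variances that change within a resolution level, so they do not apply to an oracle restricted to one variance per level.

With one variance per coefficient, injectivity of the kernel is not enough for the program of Huang and Lu. Among the filters considered here, the oracle can be followed within logarithmic factors exactly when the transfer function does not vanish.
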